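\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\nys}{Nystr\"{o}m}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Forecasting the Error of the Regularized \nys\ Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the \nys\ method works on a given matrix is usually found out by running it. We show that, for the regularized method, this can be found out from fewer data points than the method itself samples. Fix an accuracy $\epsilon$ and a ridge in $(0,1]$. For every positive semidefinite matrix with diagonal at most one, a random principal submatrix of order $O(l/\log l)$ predicts the normalized trace and squared Frobenius errors of a future run with $l$ uniformly sampled columns. The prediction has relative accuracy $\epsilon$, up to a polynomially small additive term. Nothing is assumed about the rank, the spectrum or the eigenvectors, and for the trace error the order $l/\log l$ is optimal. More generally, a sample of size $m$ that meets the usual coherence condition at one scale predicts these errors, and the moments of the leverage scores, at scales finer by a factor of order $\log^2 m$, up to an additive sampling term. Regularization cannot be dropped: without it, even $l/4$ adaptively chosen full columns do not predict the trace error.
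\end{abstract}

\section{Introduction}

Kernel matrices of large datasets are expensive to form and to store. The \nys\ method \cite{WS} replaces such a matrix $G$ by an approximation built from $l$ of its columns, most often sampled uniformly. Its accuracy varies greatly between datasets. Talwalkar and Rostamizadeh \cite{TR} traced this variation to matrix coherence, and coherence-based bounds are now available for matrices of any rank \cite{Gittens,Bach,AM}. They also asked for a quick way of estimating coherence, in order to decide whether the method suits the dataset at hand.

The existing answers need a sample about as large as the one being planned, or larger. The coherence estimate of Mohri and Talwalkar \cite{MT} is guaranteed once the sampled columns span the range of $G$, at which point the \nys\ method has already succeeded. Fast algorithms for leverage scores read the whole matrix \cite{DMMW}, or more columns than its effective dimension \cite{MM}. Leave-one-out estimates \cite{ET} assess an approximation that has already been computed. Spectra can be extrapolated from smaller samples under independence or freeness assumptions \cite{KV,AHHM}.

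Moreover, even exact knowledge of the spectrum and the coherence does not determine the error. Consider
\begin{equation}\label{eq:blocks}
G=\begin{bmatrix}J_1&&\\&\ddots&\\&&J_r\end{bmatrix},
\end{equation}
where the $J_i$ are all-ones blocks of equal size, and compare it with the Gram matrix of $n$ random unit vectors in $\mathbb R^r$. As $n\to\infty$, the two have the same normalized eigenvalues and the same leverage scores. Take $l=r$ large and add a ridge $\lambda$ to the sampled block. The approximation misses at least about $1/e$ of the trace of the first matrix. By the Marchenko--Pastur law, it misses at most about $\sqrt\lambda$ of the trace of the second.

In this work we forecast the error itself. Our main result is that, for every matrix with diagonal at most one, a random principal submatrix of order $3m$ predicts the trace and Frobenius errors of the regularized method at any
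\[
m\le l\le \frac{c\,\lambda\, m\log m}{\log^2(1/\epsilon)},\qquad 0<\lambda\le1,
\]
to relative accuracy $\epsilon$, up to a small additive term. This follows from a scale-free theorem whose only hypothesis on $G$ is the ridge form of the sampling condition in \cite{TR}. The same method estimates averaged versions of the coherence, from a sample that may be smaller than the effective dimension. We also prove that the range $m\log m$ cannot be extended for the trace error, and that without regularization one cannot even forecast from $m$ columns to $4m$.

For block matrices of unequal sizes, the unregularized trace error is the total mass of the species missed by a sample. Extrapolating such quantities is the problem of Good and Toulmin \cite{GT}, where a logarithmic gain is known to be possible and optimal \cite{VV,OSW,WY}. From that literature, especially \cite{WY,JVHW}, we take the plan of splitting the sample and estimating a polynomial approximation without bias, and the use of moment matching for lower bounds. Related ideas have been applied to spectra of quantum states \cite{PSTW,CGW}. Here the target depends on eigenvectors and on a future random sample, and the matrices involved do not commute. We handle this with two devices. Part of the sample serves as a preconditioner, as it does in iterative solvers \cite{FTU}. The rest is given bounded \emph{complex} weights, under which $m$ points have exactly the low-order moments of $l$ points.

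Section \ref{sec:prelim} fixes notation. Section \ref{sec:upper} constructs and analyzes the forecasts. Section \ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Let $G=X^\top X\in\mathbb R^{n\times n}$ be a nonzero symmetric positive semidefinite (SPSD) matrix. We write $x$ for a uniformly random column of $X$, and $x_1,x_2,\dots$ for independent copies of it. Put
\[
\Sigma=\E\,xx^\top,\qquad \Sigma_k=\frac1k\sum_{i=1}^kx_ix_i^\top,\qquad \Sigma_\infty=\Sigma .
\]
A scalar added to a matrix stands for a multiple of the identity, and $\norm\cdot$ is the Euclidean or operator norm. The letter $K$ denotes absolute constants that may change from line to line. For complex $F$ we put $\Var F=\E|F-\E F|^2$. We use the Efron--Stein inequality \cite{BLM} in the following form: if $F$ is a function of independent variables and $F_i$ does not depend on the $i$th one, then $\Var F\le\sum_i\E|F-F_i|^2$.

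\subsection{\nys\ method}

Sample $l$ indices uniformly with replacement. Let $C$ be the corresponding columns of $G$ and $W$ the corresponding $l\times l$ submatrix. The approximation with ridge $\lambda>0$ is $\widetilde G=C(W+\lambda)^{-1}C^\top$. For $\lambda=0$ we use the pseudo-inverse and call the method \emph{unregularized}. With $\gamma=\lambda/l>0$,
\[
G-\widetilde G=\gamma X^\top(\gamma+\Sigma_l)^{-1}X .
\]
For an integer $j\ge1$, the normalized error is
\begin{equation}\label{eq:err}
\Err_j=n^{-j}\tr\big[(G-\widetilde G)^j\big]=\gamma^j\tr\big[(\Sigma(\gamma+\Sigma_l)^{-1})^j\big],
\end{equation}
where the first expression also covers $\lambda=0$. Thus $\Err_1$ is the trace error and $\Err_2$ is the squared Frobenius error. The former is also the average posterior variance of Gaussian process regression with noise variance $\lambda$, whose dependence on $l$ is the learning curve \cite{SH}. Each $\Err_j$ is nondecreasing in $\lambda$, so it bounds the unregularized error from above.

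The \emph{pilot} is the submatrix of $G$ on $3m$ uniformly sampled indices, independent of the $l$ indices above. A \emph{forecast} is a possibly randomized function of the pilot.

\subsection{Coherence}

We use the ridge form of coherence \cite{Bach,AM}, which makes sense at any rank.

\begin{definition}[Coherence at scale $\beta$]
For $\beta>0$, the leverage score of a column is $\tau_\beta(x)=x^\top(\Sigma+\beta)^{-1}x$. The effective dimension is $d_\beta=\E\,\tau_\beta(x)$, and the coherence is $\mu_\beta=\max_x\tau_\beta(x)/d_\beta$. We say that $m$ \emph{resolves} the scale $\beta$ if
\begin{equation}\label{eq:resolve}
m\ge20\,\mu_\beta d_\beta\log m .
\end{equation}
\end{definition}

If $G$ has rank $r$ and $\beta\to0$, then $d_\beta\to r$ and the limit of $\mu_\beta$ is at most the quantity $\mu^2(V_r)$ of \cite{TR}. So (\ref{eq:resolve}) has the same form as their sampling condition. Since $\tau_\beta(x)\le\norm x^2/\beta$, for \emph{every} matrix with diagonal at most one, $m$ resolves the scale $\beta=20\log m/m$.

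\section{Forecasting bounds}\label{sec:upper}

Throughout this section $m\ge3$ resolves a known scale $\beta$, and $0<\gamma\le\beta$.

\subsection{\nys\ error forecast}

\subsubsection*{Sampling bound}

We first record what a sample does at the scale it resolves. We need the intrinsic-dimension form of the matrix Bernstein inequality, which goes back to Minsker.

\begin{theorem}[\cite{Tropp} Thm.~7.7.1]\label{thm:bern}
Let $Y_i$ be independent centered symmetric matrices with $\norm{Y_i}\le b$ and $\sum_i\E Y_i^2\preceq V$, and let $v=\norm V$. For $u\ge\sqrt v+b/3$,
\[
\Pr\Big[\lambda_{\max}\Big(\sum_iY_i\Big)\ge u\Big]\le\frac{4\tr V}{v}\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:conc}
For $k\ge m$, let $\Delta=\norm{(\Sigma+\beta)^{-1/2}(\Sigma_k-\Sigma)(\Sigma+\beta)^{-1/2}}$. Then $\Pr[\Delta>1/2]\le8/m$, and $\E(1+\Delta)^t\le2e^t$ for $0\le t\le\log m$.
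\end{lemma}

\begin{proof}
Let $L=20\log m$ and $z=(\Sigma+\beta)^{-1/2}x$, so that $\norm z^2\le m/L$ and $\E zz^\top\preceq I$. The matrices $Y_i=(z_iz_i^\top-\E zz^\top)/k$ satisfy $\norm{Y_i}\le1/L$ and $\sum_i\E Y_i^2\preceq\E zz^\top/L$. Obtain $V$ from the last matrix by raising its top eigenvalue to $1/L$. Then $\tr V/v\le d_\beta+1\le m$. Theorem \ref{thm:bern}, applied to $Y_i$ and to $-Y_i$, gives for $u\ge1/2$
\[
\Pr[\Delta\ge u]\le8me^{-3Lu/14}\le8m^{1-4u}.
\]
This proves the first claim. For the second, $(1+\Delta)^t\le e^{t\Delta}$ and
$\E e^{t\Delta}\le e^t+\int_1^\infty8te^{tu}m^{1-4u}\,du\le2e^t$.
\end{proof}

\subsubsection*{Simulating a larger sample}

The next lemma lets $m$ points stand in for $l$ points inside any polynomial of low degree. What matters is that the bound on the weights depends neither on $l$ nor on the degree.

\begin{lemma}\label{lem:sur}
Let $h\ge1$ be an integer with $h^2\le m$, and let $m\le l\le\infty$. There are complex random weights $w_1,\dots,w_m$, independent of the data and with a law depending only on $(m,l,h)$, such that $|w_i|=11$ and
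\[
\widehat\Sigma_l=\frac1m\sum_{i=1}^mw_ix_ix_i^\top
\]
satisfies $\E f(\widehat\Sigma_l)=\E f(\Sigma_l)$ for every polynomial $f$ of degree at most $h$ in the matrix entries. The weights are i.i.d.\ conditionally on a variable $s$ that takes at most $2h+1$ values.
\end{lemma}

\begin{proof}
Suppose that $a_1,\dots,a_h\in\mathbb C$ and $R>0$ satisfy $\sum_k|a_k|R^{-k}\le1/2$. For each $(2h+1)$th root of unity $\omega$, give the point $R\omega$ the mass
\[
\frac1{2h+1}\Big(1+2\,\mathrm{Re}\sum_{k=1}^ha_kR^{-k}\omega^{-k}\Big).
\]
These masses are nonnegative. By orthogonality of the powers of $\omega$, they form a probability distribution whose $k$th moment is $a_k$ for $1\le k\le h$.

We use this construction twice. First draw $s$ with $|s|=5$ and
\[
\E s^a=\prod_{i=0}^{a-1}\frac{1-i/l}{1-i/m},\qquad1\le a\le h .
\]
This is possible because these numbers lie in $[1,2]$ and $\sum_{a\ge1}2\cdot5^{-a}=1/2$. Given $s$, draw the $w_i$ independently with $|w_i|=11$ and
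\[
\E[w_i^k\mid s]=s\,(m/l)^{k-1},\qquad1\le k\le h,
\]
where $0^0=1$. This is possible because $\sum_{k\ge1}5\cdot11^{-k}=1/2$.

It suffices to compare the expected $k$th tensor powers for $k\le h$. Expand each, and group the terms by the partition of $\{1,\dots,k\}$ that records which sample indices coincide. A given partition contributes the same expected tensor to both expansions, times a scalar. Suppose that it has $a$ parts, and write $(l)_a=l(l-1)\cdots(l-a+1)$. For $\Sigma_l$ the scalar is $(l)_al^{-k}$. For $\widehat\Sigma_l$ it is
\[
(m)_a\,m^{-k}\,(m/l)^{k-a}\,\E s^a=(l)_a\,l^{-k}.
\]
When $l=\infty$, the left side is $1$ for $a=k$ and $0$ otherwise, which gives $\Sigma^{\otimes k}$.
\end{proof}

\subsubsection*{Constructing the forecast}

To apply Lemma \ref{lem:sur}, we replace the inverse in (\ref{eq:err}) by the classical Chebyshev approximation.

\begin{lemma}\label{lem:cheb}
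Let $a=\gamma/(3\beta)$ and $D\ge1$. There is a real polynomial $q$ of degree less than $D$, whose coefficients have absolute sum at most $5^D$, such that
\[
|1-tq(t)|\le2\exp\big(-\tfrac23D\sqrt{\gamma/\beta}\big)\qquad\text{for }t\in[a,3].
\]
\end{lemma}

\begin{proof}
Let $u(t)=(3+a-2t)/(3-a)$, and define $q$ by $1-tq(t)=T_D(u(t))/T_D(u(0))$, where $T_D$ is the Chebyshev polynomial. The numerator is at most $1$ in absolute value on $[a,3]$. With $\kappa=3/a$, the denominator is at least $1$, and at least $\frac12\big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)^D\ge\frac12e^{2D/\sqrt\kappa}$. The coefficients of $u$ have absolute sum at most $2$, so the recurrence $T_{k+1}=2uT_k-T_{k-1}$ gives the bound $5^D$.
\end{proof}

Split the pilot into three parts of size $m$. Let $P=\Sigma_m+\beta$ be formed from the first part, and write $\overline M=P^{-1/2}MP^{-1/2}$. Define
\[
F(M,M')=\gamma^j\tr\Big[\big(\overline{M'}\,q(\overline{\gamma+M})\big)^j\Big].
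\]
Using Lemma \ref{lem:sur} with $h=jD$, form $\widehat\Sigma_l$ from the second part and, independently, $\widehat\Sigma'_\infty$ from the third. For each value of the two conditioning variables $(s,s')$, draw the weights once and evaluate $F(\widehat\Sigma_l,\widehat\Sigma'_\infty)$. The forecast $\widehat\Err_j$ is the real part of the average of these numbers under the law of $(s,s')$.

Only the pilot is needed. Every matrix above preserves the span of the $3m$ sampled columns of $X$, and $\overline{M'}$ vanishes on its orthogonal complement. A Cholesky factorization of the pilot gives coordinates on this span. For fixed $j$ and $D=O(\log m)$, the computation takes $O(m^3\log^3m)$ arithmetic operations.

From now on we condition on the first part and assume that
\begin{equation}\label{eq:good}
\tfrac12(\Sigma+\beta)\preceq P\preceq\tfrac32(\Sigma+\beta).
\end{equation}
By Lemma \ref{lem:conc} this fails with probability at most $8/m$. The vector $y=P^{-1/2}x$ then satisfies
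\begin{equation}\label{eq:y}
\norm y^2\le2\tau_\beta(x)\le m/10,\qquad\E\norm y^2\le2d_\beta,\qquad\E yy^\top\preceq2I .
\end{equation}

\begin{lemma}\label{lem:var}
Let $M=\frac1k\sum_{i\le k}w_ix_ix_i^\top$, where $k\ge m$ and the $w_i$ are i.i.d., independent of the data, with $|w_i|\le11$. Let $M'$ be either $\Sigma$ or an independent matrix of the same form. If $2jD\le\log m$, then
\[
\Var F(M,M')\le K^{jD}\gamma^{2j}d_\beta .
\]
\end{lemma}

\begin{proof}
Delete one term from $M$ or from $M'$. Let $y_i$ be its preconditioned vector and $F_i$ the new value of $F$. The deletion changes $\overline{\gamma+M}$ or $\overline{M'}$ by a rank-one matrix of nuclear norm at most $11\norm{y_i}^2/k\le2$.

Let $A,A'$ be the matrices $M,M'$ after the deletion, with all weights replaced by $1$, and put
\[
Z=4+11\big(\norm{\overline A}+\norm{\overline{A'}}\big).
\]
We have $\norm{\gamma P^{-1}}\le1$, and $\norm{Y\mathrm{diag}(w)Y^\top}\le11\norm{YY^\top}$ for real $Y$. Hence $Z$ bounds the norms of $\overline{\gamma+M}$ and $\overline{M'}$, both before and after the deletion. It is independent of $y_i$. By (\ref{eq:good}), $Z\le48(1+\Delta)(1+\Delta')$, where $\Delta,\Delta'$ are the deviations in Lemma \ref{lem:conc} for the two samples, and $\Delta'=0$ if $M'=\Sigma$. Thus $\E Z^{2jD}\le K^{jD}$.

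Now $F/\gamma^j$ is a combination of traces of products of at most $jD$ of these matrices, with coefficients of absolute sum at most $5^{jD}$. Changing one factor at a time gives
\[
|F-F_i|\le\gamma^j\,jD\,(5Z)^{jD}\cdot11\norm{y_i}^2/k .
\]
By (\ref{eq:y}), $\sum_{i\le k}\E\norm{y_i}^4/k^2\le d_\beta$ for each of the two samples. The Efron--Stein inequality completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix an integer $j\ge1$ and $\eta\in(0,1/4)$. There are constants $c_0,K_0,m_0>0$, depending only on $j$ and $\eta$, for which the following holds with $D=\lceil c_0\log m\rceil$. Let $G$ be SPSD, let $m\ge m_0$ resolve the scale $\beta$, and let $\epsilon\in(0,1/2]$. Suppose that $l\ge m$ and that $\gamma=\lambda/l$ satisfies
\begin{equation}\label{eq:range}
K_0\,\frac{\log^2(1/\epsilon)}{\log^2m}\,\beta\;\le\;\gamma\;\le\;\beta .
\end{equation}
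Then, with probability at least $1-m^{-\eta}$ over the forecast and the future run,
\begin{equation}\label{eq:main}
\big|\widehat\Err_j-\Err_j\big|\le\epsilon\,\Err_j+m^\eta\gamma^j\sqrt{d_\beta}
\qquad\text{and}\qquad\Err_1\ge\tfrac23\gamma d_\beta .
\end{equation}
In particular, the relative error of the trace forecast is at most $\epsilon+\frac32m^\eta/\sqrt{d_\beta}$.
\end{theorem}

\begin{proof}
Choose $c_0$ small and $m_0$ large, so that $2jD\le\log m$, $(jD)^2\le m$, and the factor $K^{jD}$ in Lemma \ref{lem:var} is at most $m^{\eta/2}$. Then choose $K_0$ so that, under (\ref{eq:range}), the error in Lemma \ref{lem:cheb} is at most $\epsilon/(2j)$.

The polynomial $F$ has degree at most $jD$ in each argument. By Lemma \ref{lem:sur} and independence, $\widehat\Err_j$ and $F(\Sigma_l,\Sigma)$ have the same mean. Both have variance at most $m^{\eta/2}\gamma^{2j}d_\beta$. For the second, this is Lemma \ref{lem:var} with unit weights. For the first, apply that lemma given $(s,s')$, and use the fact that the variance of an average is at most the average of the variances. Chebyshev's inequality shows that
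\begin{equation}\label{eq:close}
\big|\widehat\Err_j-F(\Sigma_l,\Sigma)\big|\le m^\eta\gamma^j\sqrt{d_\beta},
\end{equation}
except with probability $2m^{-3\eta/2}$.

Except with probability $8/m$, the matrix $\Sigma_l+\beta$ also satisfies the bounds (\ref{eq:good}). Then
\[
\frac{\gamma}{3\beta}P\preceq\frac\gamma\beta(\beta+\Sigma_l)\preceq\gamma+\Sigma_l\preceq\beta+\Sigma_l\preceq3P .
\]
So $H=\overline{\gamma+\Sigma_l}$ has its spectrum in the interval of Lemma \ref{lem:cheb}, and
\begin{equation}\label{eq:qH}
\Big(1-\frac\epsilon{2j}\Big)H^{-1}\preceq q(H)\preceq\Big(1+\frac\epsilon{2j}\Big)H^{-1}.
\end{equation}
By (\ref{eq:err}), $\Err_j=\gamma^j\tr[(\overline\Sigma H^{-1})^j]$. The map $Q\mapsto\tr[(\overline\Sigma Q)^j]$ is monotone on SPSD matrices, because the eigenvalues of $\overline\Sigma^{1/2}Q\,\overline\Sigma^{1/2}$ are. Therefore $|F(\Sigma_l,\Sigma)-\Err_j|\le\epsilon\,\Err_j$. Together with (\ref{eq:close}), this gives the first inequality in (\ref{eq:main}). The second follows from $\gamma+\Sigma_l\preceq\frac32(\Sigma+\beta)$. The total failure probability is at most $16/m+2m^{-3\eta/2}\le m^{-\eta}$ for large $m$.
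\end{proof}

\subsection{Matrices with bounded diagonal}

For RBF kernels and other normalized kernels, the coherence hypothesis can be removed altogether.

\begin{corollary}\label{cor:diag}
There are absolute constants $c,m_0>0$ with the following property. Let $G$ be SPSD with diagonal at most one, let $\lambda\in(0,1]$ and $\epsilon\in(0,1/2]$, and suppose that
\[
m_0\le m\le l\le\frac{c\,\lambda\,m\log m}{\log^2(1/\epsilon)} .
\]
Then each of the following holds with probability at least $1-m^{-1/30}$:
\[
|\widehat\Err_1-\Err_1|\le\epsilon\,\Err_1+m^{-0.9},\qquad
|\widehat\Err_2-\Err_2|\le\epsilon\,\Err_2+m^{-1.4}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\beta=20\log m/m$, $\eta=1/30$ and accuracy $\epsilon/2$. Condition (\ref{eq:range}) holds for small $c$, and we have $\gamma\le1/m$ and $d_\beta\le m$. This settles $j=2$. For $j=1$, the second inequality in (\ref{eq:main}) gives
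\[
m^\eta\gamma\sqrt{d_\beta}\le m^\eta\sqrt{3\,\Err_1/(2m)}\le\tfrac\epsilon2\Err_1+m^{2\eta-1}/\epsilon .
\]
The hypothesis forces $\log^2(1/\epsilon)\le c\log m$, so $1/\epsilon\le m^\eta$ for large $m$.
\end{proof}

For comparison, the matrix (\ref{eq:blocks}) with $r=l$ has $\Err_1$ of order $1$ and $\Err_2$ of order $1/l$. Both additive terms are polynomially smaller. The corollary also gives a test for the applicability of the unregularized method.

\begin{corollary}\label{cor:test}
Fix $\delta\in(0,1/10)$, let $r\to\infty$, and let $G$ be SPSD with diagonal at most one. A pilot of order $O_\delta(r/\log r)$ distinguishes the following cases with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] the eigenvalues of $G$ after the largest $r$ sum to at most $\delta n$;
\item[(ii)] the unregularized method with $l=\lceil r/\delta\rceil$ columns has $\E\,\Err_1\ge5\delta$.
\end{enumerate}
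\end{corollary}

\begin{proof}
Consider $\Err_1$ with $\lambda=1$. In case (ii) its mean is at least $5\delta$. In case (i) we use a leave-one-out argument, as in \cite{MR}. Put $A_k=k\Sigma_k$. The Sherman--Morrison formula, exchangeability and concavity give
\[
\E\,\Err_1=\E\,x_{l+1}^\top(1+A_l)^{-1}x_{l+1}
\le\frac2{l+1}\E\tr\big[A_{l+1}(1+A_{l+1})^{-1}\big]
\le2\tr\big[\Sigma(1+l\Sigma)^{-1}\big].
\]
The right side is at most $2(r/l+\delta)\le4\delta$. Apply Corollary \ref{cor:diag} with $\epsilon=\delta/4$. Since $\Err_1\in[0,1]$ is independent of the forecast, the forecast is within $\delta/3$ of $\E\,\Err_1$ with probability $1-o(1)$. Compare it with $9\delta/2$.
\end{proof}

\subsection{Coherence estimate}

The coherence $\mu_\gamma$ is a maximum, and it can be changed by a single column that the pilot misses. We therefore consider the moments $\mathcal M_j=\E\,\tau_\gamma(x)^j$. Here $\mathcal M_1=d_\gamma$, and the averaged coherences $\mathcal M_j^{1/j}/\mathcal M_1$ increase to $\mu_\gamma$ as $j\to\infty$.

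Form $\widehat\Sigma_\infty$ from the second part of the pilot, with $h=jD$, and put $\widehat H=\overline{\gamma+\widehat\Sigma_\infty}$. Let $\widehat{\mathcal M}_j$ be the real part of the mean of $(y_i^\top q(\widehat H)y_i)^j$ over the third part, averaged over $s$ as before.

\begin{theorem}\label{thm:coh}
Under the hypotheses of Theorem \ref{thm:main} on $G,m,\beta,\gamma$ and $\epsilon$, with possibly different constants depending on $j$ and $\eta$, with probability at least $1-m^{-\eta}$,
\[
\big|\widehat{\mathcal M}_j-\mathcal M_j\big|\le\epsilon\,\mathcal M_j+m^\eta\sqrt{\mathcal M_{2j}/m}.
\]
\end{theorem}

Up to the factor $m^\eta$, the last term is the usual Monte Carlo bound for an observer who is told the exact scores of the sampled columns. It is at most $m^\eta(\mu_\gamma^j/m)^{1/2}\mathcal M_j$. Note that $d_\gamma$ can be of order $m\log m$.

\begin{proof}
By Lemma \ref{lem:sur}, the estimate has mean $\E(y^\top q(H)y)^j$ with $H=\overline{\gamma+\Sigma}$. Inequality (\ref{eq:qH}) holds for this $H$, and $y^\top H^{-1}y=\tau_\gamma(x)$. So the bias is at most $\epsilon\mathcal M_j$.

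Put $g=\norm y^2\le2\tau_\gamma(x)$. As in Theorem \ref{thm:main}, it suffices to bound the variance for each fixed $s$ by $K^{jD}\E g^{2j}/m$. Given $\widehat H$, the variance due to the third part is at most $\norm{q(\widehat H)}^{2j}\E g^{2j}/m$, and $\E\norm{q(\widehat H)}^{2j}\le K^{jD}$ as in Lemma \ref{lem:var}. It remains to bound the variance of $\Phi=\E_y(y^\top q(\widehat H)y)^j$.

Write $\widehat H=H_0+U$, where $U=(w/m)y'y'^\top$ is one term of the sum, and let $\Phi_0$ be the value of $\Phi$ without it. Define $Z$ as in Lemma \ref{lem:var}, with $M'=\Sigma$. Grouping products by the first and last occurrence of $U$ gives
\[
\widehat H^k-H_0^k=\sum_{a+b=k-1}H_0^aUH_0^b+\sum_{a+b\le k-2}H_0^aU\widehat H^{k-2-a-b}UH_0^b .
\]
Here $U\widehat H^tU$ equals $U$ times a scalar of modulus at most $Z^{t+1}$. Define
\[
\kappa(y,y')=\sum_{a=0}^{D-1}\big|y^\top(H_0/Z)^ay'\big|^2 .
\]
Since $H_0^\top=H_0$, this function is symmetric. By (\ref{eq:y}), $\E_{y'}\kappa(y,y')\le2Dg$. The expansion above yields
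\[
\big|y^\top(q(\widehat H)-q(H_0))y\big|\le\frac{(KZ)^D}m\,\kappa(y,y'),
\qquad\text{and so}\qquad
|\Phi-\Phi_0|\le\frac{(KZ)^{jD}}m\,\E_y[g^{j-1}\kappa].
\]
Fix $H_0$ and $Z$, which are independent of $y'$, and let $g'=\norm{y'}^2$. By the Cauchy--Schwarz inequality and symmetry,
\[
\E_{y'}\big(\E_y[g^{j-1}\kappa]\big)^2\le2D\,\E\big[g'g^{2j-2}\kappa\big]
\le2D\,\E\big[(g^{2j-1}+g'^{\,2j-1})\kappa\big]\le8D^2\,\E g^{2j}.
\]
The Efron--Stein inequality over the $m$ terms now gives $\Var\Phi\le K^{jD}\E g^{2j}/m$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Range and accuracy}

The next theorem adapts the moment-matching argument of \cite{WY} to the \nys\ error. The size $n$ of the hard matrices may depend on $m$ and $l$.

\begin{theorem}\label{thm:lower}
Let $m\to\infty$. In each of the following settings, for every forecast of $\Err_1$ there is an SPSD matrix with unit diagonal on which it errs by at least $\xi$ with probability at least $1/2-o(1)$.
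\begin{enumerate}
\item[(a)] $\lambda\in[0,1]$, $l/(m\log m)\to\infty$, and $\xi=1/2-o(1)$.
\item[(b)] $\beta=20\log m/m$, $0<\gamma\le c_1\beta$, $l\ge m/\gamma$, $\lambda=l\gamma$, and $\xi=\frac1{13}m^{-K_1\sqrt{\gamma/\beta}}$. Here $c_1,K_1>0$ are absolute constants.
\end{enumerate}
\end{theorem}

Part (a) says that beyond the range $m\log m$, no forecast improves in the worst case on the constant guess $1/2$. Part (b) shows that the accuracy $m^{-\Theta(\sqrt{\gamma/\beta})}$ permitted by (\ref{eq:range}) is optimal for a bound that holds for all $l\ge m$.

\begin{proof}
\emph{Two priors.} Let $D=\lceil2\log m\rceil$ and $\rho=D/(80m)$. We will choose $b\le\rho/2$, and $a=1/N\le b/2$ with $N$ an integer. Put $u(t)=(\rho+b-2t)/(\rho-b)$. Let $t_0,\dots,t_D\in[b,\rho]$ be the points where $T_D(u(t))=\pm1$, and let $L_i$ be the value at $a$ of the Lagrange basis polynomial for $t_i$. Write $u(a)=\cosh\theta$, so that $0<\theta\le3\sqrt{b/\rho}$. The $L_i$ alternate in sign, as do the values $T_D(u(t_i))$. Hence $\sum_iL_i=1$ and $\sum_i|L_i|=\cosh D\theta$. With $\Lambda=(1+\cosh D\theta)/2$, the measures
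\[
\nu_0=\frac1\Lambda\Big(\delta_a+\sum_{L_i<0}|L_i|\,\delta_{t_i}\Big),\qquad
\nu_1=\frac1\Lambda\sum_{L_i>0}L_i\,\delta_{t_i}
\]
are probability measures with equal moments up to order $D$.

For $\nu\in\{\nu_0,\nu_1\}$, draw $p_1,\dots,p_N$ independently. Each takes the value $t$ with probability $\nu(\{t\})/(Nt)$, for $t$ in the support of $\nu$, and is zero otherwise. For $|f|\le1$, the sum $\sum_ip_if(p_i)$ has mean $\int f\,d\nu$ and variance at most $\rho$. Thus, with probability $1-o(1)$,
\begin{equation}\label{eq:lln}
\Big|\sum_ip_if(p_i)-\int f\,d\nu\Big|\le m^{-1/3}.
\end{equation}
In particular $\sum_ip_i=1+O(m^{-1/3})$. Let $G$ have the form (\ref{eq:blocks}) with block proportions $\pi_i=p_i/\sum_kp_k$, and take $n$ so large that rounding is negligible. If the future run samples block $i$ exactly $n_i$ times, then
\[
\Err_1=\sum_i\pi_i\frac\lambda{\lambda+n_i},\qquad\text{with }0/0=1 .
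\]

\emph{The pilots are indistinguishable.} Suppose that we observe independent Poisson counts with means $4mp_i$. With probability $1-o(1)$ their total is at least $3m$, and the pilot can then be simulated from them. For $k\ge1$ we have $N\,\E p_i^k=\int t^{k-1}d\nu\le\rho^{k-1}$, and these numbers agree under the two priors for $k\le D+1$. Expanding the Poisson probabilities in powers of $p_i$ and summing over the $N$ blocks bounds the total variation distance between the counts by
\[
\sum_{k\ge D+2}\frac{(8m)^k\rho^{k-1}}{k!}\le8m\sum_{k>D}\frac{(D/10)^k}{k!}\le8m\sum_{k>D}(e/10)^k=o(1).
\]
It remains to show that the typical values of $\Err_1$ under the two priors are more than $2\xi$ apart.

\emph{Part (a).} Take $b=(lm\log m)^{-1/2}$ and $a\le l^{-2}$. Then $D\theta\to0$, so $\Lambda\to1$. Under $\nu_0$, blocks of proportion at most $2/l^2$ carry mass $1-o(1)$. At most $l$ of them are sampled, so $\Err_1=1-o(1)$. Under $\nu_1$ there are at most $2/b=o(l)$ nonempty blocks. Since $\E[1/(1+n_i)]\le1/(l\pi_i)$, we get $\Err_1=o(1)$ in probability.

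\emph{Part (b).} Take $b=\gamma$, which is allowed for small $c_1$ because $\rho\ge\beta/800$. Let $f(t)=\gamma/(\gamma+t)$. Given $\pi$,
\[
\E|f(n_i/l)-f(\pi_i)|\le\frac{\sqrt{\pi_i/l}}{\gamma+\pi_i}\le m^{-1/2}.
\]
With (\ref{eq:lln}), this gives $\Err_1=\int f\,d\nu+O(m^{-1/3})$ with probability $1-o(1)$.

Let $\tilde f$ be the polynomial interpolating $f$ at the $t_i$. The polynomial $1-\tilde f/f$ has degree $D+1$, vanishes at the $t_i$ and equals $1$ at $-\gamma$. It is therefore proportional to $(u^2-1)T_D'(u)$. Writing $u(-\gamma)=\cosh\theta'$, we obtain
\[
\int f\,d\nu_0-\int f\,d\nu_1=\frac{f(a)-\tilde f(a)}\Lambda
=\frac{f(a)}\Lambda\cdot\frac{\sinh\theta\,\sinh D\theta}{\sinh\theta'\,\sinh D\theta'} .
\]
Since $\cosh\theta-1\ge(\cosh\theta'-1)/4$, we have $\theta'/2\le\theta\le\theta'\le4\sqrt{\gamma/\rho}$. Also $f(a)\ge2/3$, $\Lambda\le e^{D\theta'}$, and $t\le\sinh t\le te^t$ for $t\ge0$. So the gap is at least
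\[
\tfrac16e^{-(2D+1)\theta'}\ge\tfrac16m^{-K_1\sqrt{\gamma/\beta}}.
\]
For small $c_1$ this is at least $m^{-1/4}/6$, which dominates the fluctuations.
\end{proof}

In part (a), one prior has rank $o(l)$ and the other has error $1-o(1)$. Hence the pilot size in Corollary \ref{cor:test} is optimal as well.

\subsection{The unregularized method}

Corollary \ref{cor:test} allows a constant factor between $r$ and $l$. An accurate forecast of the unregularized error at a given $l$ is impossible, even with much stronger access to $G$. The pseudo-inverse can exploit components that are too small to be detected by a smaller sample.

\begin{theorem}\label{thm:plain}
Let $m\to\infty$, $n=m^3$, $l=4m$ and $\lambda=0$. For every algorithm that reads the diagonal and $m$ adaptively chosen full columns, there is an SPSD matrix with diagonal at most one on which its prediction of $\Err_1$ errs by at least $1/25$ with probability at least $1/2-o(1)$.
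\end{theorem}

\begin{proof}
For $i\le n$, independently draw $v_i$ uniformly from the ball of radius $2^{-1/2}$ in $\mathbb R^{m+1}$, and $z_i$ uniformly from the sphere of that radius in $\mathbb R^{3m-1}$. For $t\in[0,1]$, let $G_t$ be the Gram matrix of the vectors $(v_i,z_i)$ for even $i$ and $(v_i,tz_i)$ for odd $i$.

If $t>0$, any $4m$ of these vectors almost surely span $\mathbb R^{4m}$. The $l$ sampled indices are distinct with probability $1-o(1)$, and then $\Err_1=0$. If $t=0$, the second components of the sampled vectors span a space of dimension $2m+o(m)$, with probability $1-o(1)$. For the unsampled even indices, the squared distances of the $z_i$ from this space are conditionally independent and bounded, with mean $1/6+o(1)$. Hence $\Err_1\ge1/12-o(1)$ with probability $1-o(1)$.

Fix $m$ and a set $S$ of $m$ indices. Consider the distinct inner products $\langle v_i,v_k\rangle$ with $k\in S$ or $k=i$. List the indices with $S$ first, and assign each inner product to its later index. The gradients in $v_i$ of those assigned to $i$ are $2v_i$ and at most $m$ earlier vectors $v_k$, which are almost surely linearly independent. The Jacobian is block triangular, so it has full row rank almost everywhere. Thus these inner products have a joint density.

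Given the $z_i$, the corresponding entries of $G_t$ are a translate of this random vector, and the shift is continuous in $t$. Translation is continuous in $L^1$. By dominated convergence, the law of these entries under $G_t$ tends in total variation to their law under $G_0$ as $t\to0$.

The probability that the algorithm reads the set $S$ and returns a value in a given range is a function of these entries alone. Summing over the finitely many $S$, we find $t>0$ for which the outputs on $G_t$ and $G_0$ are within $1/m$ in total variation. The errors of the two matrices are more than $2/25$ apart with probability $1-o(1)$, which proves the claim.
\end{proof}

\section{Conclusion and future work}

For matrices with bounded diagonal, and at a fixed ridge and accuracy, a principal submatrix of order $\Theta(l/\log l)$ is necessary and sufficient to forecast the trace error of the \nys\ method with $l$ columns. In general, coherence gives a scale that a sample resolves, and the forecast reaches a factor of order $\log^2m$ below it. Our constants are not optimized, and we have not tested the forecast numerically.

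Three questions remain open. For a fixed ridge, we do not know whether $\log^2(1/\epsilon)$ in Corollary \ref{cor:diag} can be replaced by $\log(1/\epsilon)$, as it can for unseen species \cite{OSW}; Theorem \ref{thm:lower}(b) concerns large $\lambda$ only. We also do not know the optimal dependence on $\lambda$ as it tends to zero. Finally, Theorem \ref{thm:lower} applies to principal submatrices, and full columns might allow the regularized error to be forecast further.

\end{document}
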